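\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\MB}{\mathbf{MB}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}

\title{\bf Markov Boundary Recovery by FOCI:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Azadkia, Taeb and B\"uhlmann~\cite{ATB}, which says that under a gap condition the variable selection algorithm FOCI returns exactly the Markov boundary, up to an exponentially small error probability. We show that this statement is false, and we give a short, self-contained proof of a corrected one under the same assumptions. FOCI selects the whole boundary before any other variable. If its stopping threshold is raised from zero to a small positive number, it also stops there, with the error bound originally claimed. The proof uses two classical concentration inequalities and a volume bound, and no earlier theory of FOCI.
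\end{abstract}

\section{Introduction}

Learning the direct causes of a response $Y$ from observational data often begins with a search for its Markov boundary $\MB(Y)$. The DAG-FOCI procedure of~\cite{ATB} performs this search with the greedy algorithm FOCI~\cite{AC}. Its guarantees rest on \cite[Th.3.1]{ATB}. That theorem asserts, under the assumptions recalled in Section~\ref{sec:theory}, that with $n$ observations of $p$ features
\begin{equation}\label{claim}
\pp\big(\text{FOCI returns }\MB(Y)\big)\geq 1-L_1p^{L_2}e^{-L_3n},
\end{equation}
where $L_1,L_2,L_3>0$ depend only on the constants in the assumptions.

We do not prove \eqref{claim} as stated, because it is false (Proposition~\ref{false}). The argument in~\cite{ATB} concerns the order in which variables are selected, and never shows that the algorithm halts when the boundary is complete. At that moment every remaining variable has population gain zero, and FOCI continues if any of the estimated gains is positive.

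Theorem~\ref{main} gives the ordering statement for the unmodified algorithm. It also gives \eqref{claim} itself, with $L_2=1$, when gains are compared with a positive threshold. No distributional assumption is added, and the variables may be continuous, discrete or mixed. Some such modification is unavoidable: no estimator that uses only the data satisfies \eqref{claim} for every law covered by the assumptions.

The proof is short because the features are held fixed while the other sources of randomness are averaged out, first the tie-breaking and then the responses. What remains differs from an i.i.d.\ average by an amount that a packing argument controls.

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses the choice of threshold. The proofs are in Appendix~\ref{app:proofs} and the counterexample is in Appendix~\ref{app:false}.

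\subsection{Related Work}

The proof in~\cite{ATB} imports its probabilistic content from \cite[Th.6.1]{AC} and the proof of that theorem, which shows that FOCI returns a sufficient set. There the statistic is concentrated around its mean by replacing a whole observation, so one must follow the resulting changes in the nearest neighbor graph, ties included. Its bias is bounded separately, through a convergence rate for the expected nearest neighbor distance. We need neither of these analyses. We do keep two ideas from~\cite{AC}: replacing ranks by values of the distribution function, and writing a minimum as an integral of indicators. The use of a gap condition to control the order of selection is from~\cite{ATB}. Guarantees for relatives of FOCI~\cite{HDS,AF,AR} likewise concern sufficiency, not exact recovery.

The other ingredients also have precedents. Chatterjee, Niu and Bhattacharya~\cite{CNB} condition on the features in their analysis of a nearest neighbor statistic for conditional means, and apply the Hanson--Wright inequality with a degree bound. Bounded degrees are classical for distinct points~\cite{BB}; we use an averaged version that allows ties. Counting isolated points by packing is standard in nearest neighbor theory~\cite{KP,DS}. Our counterexample adapts the change of measure behind Stein's lemma, which Chambaz~\cite{Ch} uses to show that a consistent estimator of the order of a model cannot have an exponentially small overestimation probability. We know of no earlier correction of~\eqref{claim}.

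\subsection{Notations and Definitions}

Let $X=(X_1,\ldots,X_p)$ be the features, and let $Y$ have law $\mu$ and distribution function $F$. A set $S\subseteq[p]$ is \textbf{sufficient} if $Y\perp X_{[p]\setminus S}\mid X_S$. The \textbf{Markov boundary} $\MB(Y)$ is the minimal sufficient set, assumed unique as in~\cite{ATB}. Put
\[
A(S)=\int\ee\big[\pp(Y\geq t\mid X_S)^2\big]\,d\mu(t),\qquad
Q(S)=\int\var\big(\pp(Y\geq t\mid X_S)\big)\,d\mu(t),
\]
so that $Q(S)=A(S)-A(\emptyset)$.

For the causal application, the variables follow a structural equation model on a directed acyclic graph (DAG) $D$: each is a function of its parents and its own noise, and the noises are independent. We write $\pa(\cdot)$ for parents in $D$. A DAG is \textbf{Markov equivalent} to $D$ exactly when it shares the skeleton and v-structures of $D$~\cite{VP}, and $\mathcal P(Y)$ collects the parent sets of $Y$ in all such DAGs. The \textbf{tree-neighborhood} property of~\cite{ATB} says that no cycle of the skeleton passes through two members of $\MB(Y)$.

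\section{The algorithm DAG-FOCI with a threshold}\label{sec:alg}

\subsection{Stage I: Selecting the Markov boundary}

Take $n\geq2$ i.i.d.\ observations of $(X,Y)$. Let $R_i=\#\{k:Y_k\leq Y_i\}$ and $\bar R_i=\#\{k:Y_k\geq Y_i\}$. For $S\neq\emptyset$, let $N_S(i)\neq i$ be the Euclidean nearest neighbor of observation $i$ in the coordinates $S$. Ties are broken uniformly and independently, once for each pair $(S,i)$. Define
\[
A_n(S)=\frac1{n^2}\sum_{i=1}^n\min\{R_i,R_{N_S(i)}\},\qquad
A_n(\emptyset)=\frac1{n^3}\sum_{i=1}^n\bar R_i^2 .
\]

\begin{algorithm}[h]
\caption{FOCI$(\tau)$, with threshold $\tau\geq0$}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{some $j\notin S$ has $A_n(S\cup\{j\})-A_n(S)>\tau$}
\State add to $S$ an index $j\notin S$ that maximizes $A_n(S\cup\{j\})$
\EndWhile
\State \Return $\widehat{\MB}_\tau(Y)=S$
\end{algorithmic}
\end{algorithm}

The original FOCI is FOCI$(0)$. Indeed, it maximizes
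\[
T_n(Y,X_j\mid X_S)=\frac{A_n(S\cup\{j\})-A_n(S)}{n^{-2}\sum_iR_i-A_n(S)}
\]
for as long as the maximum is positive, and the denominator is non-negative and does not involve $j$. (If the denominator vanishes, no numerator is positive and the algorithm stops.)

\subsection{Stage II: From boundaries to parents}

This stage is that of \cite[Algorithms 1 and 3]{ATB}. Run Stage I again with each member of $\widehat{\MB}_\tau(Y)$ as the response, and join two members when each lies in the estimated boundary of the other. The \emph{candidates} are $\emptyset$ and the connected components in which a size-$\alpha$ independence test rejects for no pair. If exactly one candidate has several elements, the output $\hat{\mathcal P}_n(Y)$ consists of that candidate alone. If none has, it consists of all candidates. Otherwise the procedure reports failure.

\section{Theoretical Guarantees}\label{sec:theory}

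The assumptions are those of~\cite{ATB}, with constants $\delta,C_1,C_2>0$ and $C,\beta\geq0$. In that paper (A.0) is built into the definition of $\delta$, which is the largest number satisfying it.
\begin{itemize}
\item[(A.0)] Every insufficient $S$ admits $i\notin S$ with $Q(S\cup\{i\})\geq Q(S)+\delta$.
\item[(A.1)] Whenever $|S|\leq1/\delta+2$, $x,x'\in\rr^S$ and $t\in\rr$,
\[
|\pp(Y\geq t\mid X_S=x)-\pp(Y\geq t\mid X_S=x')|
\leq C(1+\|x\|^\beta+\|x'\|^\beta)\|x-x'\|.
\]
\item[(A.2)] Whenever $|S|\leq1/\delta+2$ and $t>0$, $\pp(\|X_S\|\geq t)\leq C_1e^{-C_2t}$.
\item[(A.3)] ($\delta$-Markov Gap) Every $S\subsetneq\MB(Y)$ admits $i\in\MB(Y)\setminus S$ with $Q(S\cup\{i\})\geq Q(S\cup\{j\})+\delta/4$ for all $j\notin\MB(Y)$.
\end{itemize}

\begin{thm}\label{main}
Assume (A.0)--(A.3) and let $0<\tau\leq\delta/2$. There are $L_1,L_3>0$, depending only on $C,\beta,C_1,C_2,\delta$ and $\tau$, such that with probability at least $1-L_1pe^{-L_3n}$ both of the following hold.
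\begin{itemize}
\item[(a)] The original FOCI makes at least $|\MB(Y)|$ selections, and its first $|\MB(Y)|$ selections are the members of $\MB(Y)$.
\item[(b)] $\widehat{\MB}_\tau(Y)=\MB(Y)$.
\end{itemize}
In particular, FOCI$(\delta/2)$ satisfies \eqref{claim} with $L_2=1$ and with $L_1,L_3$ depending only on $C,\beta,C_1,C_2,\delta$.
\end{thm}

All the probabilistic work is in the following lemma, which is proved from scratch in Appendix~\ref{app:conc}.

\begin{lmm}\label{conc}
Assume (A.1)--(A.2) and let $0<\eta\leq1$. There is $n_0$, depending only on $\eta,C,\beta,C_1,C_2,\delta$ and growing at most polynomially in $1/\eta$, such that for all $n\geq n_0$ and all $S$ of size $d\leq1/\delta+2$,
\[
\pp\big(|A_n(S)-A(S)|>8\eta\big)\leq10\exp(-2n\eta^2/16^d).
\]
\end{lmm}

The theorem also restores the bounds of \cite[Th.3.3, Cor.3.4]{ATB} for the thresholded procedure. The next statement spells out the conditions on the members of $\MB(Y)$ that the proofs in~\cite{ATB} use implicitly. Let $\gamma_n$ be the largest Type-II error of the test over dependent pairs in $\MB(Y)$, or zero if there is no such pair.

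\begin{cor}\label{dag}
Let $Y$ have the tree-neighborhood property, and put $m=|\MB(Y)|$. Suppose that $Y$ and each member of $\MB(Y)$, taken as the response, satisfy (A.0)--(A.3) with common constants and have their parents, children and spouses as Markov boundary. Suppose also that adjacent members of $\MB(Y)$ are dependent. Then, for $\tau=\delta/2$,
\[
\pp\big(\mathcal P(Y)\not\subseteq\hat{\mathcal P}_n(Y)\big)
\leq(m+1)L_1pe^{-L_3n}+\lfloor m/2\rfloor\gamma_n+\binom{|\pa(Y)|}{2}\alpha .
\]
If $|\pa(Y)|\geq2$, the same bound holds for $\pp(\hat{\mathcal P}_n(Y)\neq\mathcal P(Y))$.
\end{cor}

\subsection{Without a threshold}

Part (b) of Theorem~\ref{main} does not extend to $\tau=0$.

\begin{prop}\label{false}
There is a structural equation model with $p=3$ that satisfies (A.0)--(A.3), with the largest $\delta$ allowed by (A.0), and in which the original FOCI errs with probability $e^{-o(n)}$. Hence \eqref{claim} is false. Moreover, no estimator that uses only the sample and independent randomization has exponentially small error under every law satisfying (A.0)--(A.3) for some values of the constants.
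\end{prop}

The error need not even tend to zero. Let $p=1$, and let $X_1$ and $Y$ be independent and uniform on $[0,1]$. By \cite[Th.3.1(ii)]{SDH}, $\sqrt n\,T_n(Y,X_1)$ converges to a centered, non-degenerate normal law. So FOCI returns $\{1\}$ instead of $\MB(Y)=\emptyset$ with probability tending to $1/2$. In that example (A.0) and (A.3) hold vacuously, whereas in Proposition~\ref{false} neither is vacuous.

\section{Discussion}\label{sec:disc}

The gap condition determines the order of selection, and the threshold determines when selection ends. Any known lower bound on $\delta$ gives a valid threshold. Without one, Proposition~\ref{false} rules out an exponential rate, but little is lost. Take $\tau=1/\log n$. For large $n$ we have $\tau\leq\delta/2$, and $n$ exceeds the $n_0$ of Lemma~\ref{conc} for $\eta=\tau/40$. The explicit bound \eqref{union} below then gives exact recovery with error at most $L_1p\exp(-L_3n/\log^2n)$, for constants depending only on $C,\beta,C_1,C_2,\delta$. We have not studied how to choose $\tau$ at practical sample sizes, and we make no claim about the results of~\cite{ATB} on general graphs or interventional data.

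\appendix
\section{Proofs}\label{app:proofs}

We use three standard facts.
\begin{itemize}
\item[(f1)] \emph{Bounded differences}~\cite{McD}. If changing one of $n$ independent variables changes a function $f$ of them by at most $b/n$, then $\pp(|f-\ee f|>\eta)\leq2e^{-2n\eta^2/b^2}$.
\item[(f2)] \emph{Dvoretzky--Kiefer--Wolfowitz}~\cite{Ma}. The empirical distribution function $F_n$ of $Y_1,\ldots,Y_n$ satisfies $\pp(\sup|F_n-F|>\eta)\leq2e^{-2n\eta^2}$.
\item[(f3)] \emph{Packing.} A ball of radius $r$ in $\rr^d$ contains at most $(1+2r/h)^d$ points at mutual distances at least $h$. Indeed, the open balls of radius $h/2$ around them are disjoint and lie in a ball of radius $r+h/2$.
\end{itemize}

\subsection{Proof of Lemma~\ref{conc}}\label{app:conc}

\begin{proof}
Suppose first that $d\geq1$. Let $Z_i\in\rr^d$ be the value of $X_S$ in observation $i$, and put $w_{ij}=\pp(N_S(i)=j\mid Z_1,\ldots,Z_n)$. Then $w_{ii}=0$ and $\sum_jw_{ij}=1$. We claim that
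\begin{equation}\label{degree}
\sum_iw_{ij}\leq3^d\quad\text{for every }j.
\end{equation}
Place the origin at $Z_j$, and group the indices $i$ with $w_{ij}>0$ by their location $Z_i$. In a group of size $k$, each member has at least $k$ nearest neighbors, namely $j$ and the other members. So each group contributes at most $1$ to the sum. Distinct non-zero group locations $z,z'$ satisfy $\|z-z'\|\geq\max\{\|z\|,\|z'\|\}$, and hence form an angle of at least $60^\circ$. The unit vectors $z/\|z\|$ and the origin are therefore at mutual distances at least $1$. By (f3) there are at most $3^d$ groups, which proves \eqref{degree}.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and let
\[
g_i(t)=\pp(Y_i\geq t\mid Z_i),\qquad
U_{ij}=\min\{F(Y_i),F(Y_j)\}=\big\langle1_{\{Y_i\geq\cdot\}},1_{\{Y_j\geq\cdot\}}\big\rangle .
\]
We pass from $A_n(S)$ to $A(S)$ through the four averages
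\begin{align*}
B_1&=\frac1n\sum_iU_{i,N_S(i)}, & B_2&=\frac1n\sum_{i,j}w_{ij}U_{ij},\\
B_3&=\frac1n\sum_{i,j}w_{ij}\langle g_i,g_j\rangle, & B_4&=\frac1n\sum_i\langle g_i,g_i\rangle .
\end{align*}
Each of the next five inequalities fails with probability at most $2\exp(-2n\eta^2/16^d)$.
\begin{enumerate}
\item $|A_n(S)-B_1|\leq\eta$. This follows from (f2), since $R_i/n=F_n(Y_i)$.

\item $|B_1-B_2|\leq\eta$. Given the sample, the $N_S(i)$ are independent and $B_1$ has mean $B_2$. Apply (f1) with $b=1$.

\item $|B_2-B_3|\leq\eta$. Given $Z_1,\ldots,Z_n$, the weights are fixed, the $Y_i$ are independent, and $B_2$ has mean $B_3$. By \eqref{degree}, (f1) applies with $b=1+3^d\leq4^d$.

\item $|B_3-B_4|\leq4\eta$. Set
\[
r=\max\Big\{1,\frac{\log(C_1/\eta)}{C_2}\Big\},\quad
h=\frac{\eta}{1+3C(r+1)^\beta},\quad
n_0=\frac{(1+2r/h)^{1/\delta+2}}{\eta}.
\]
By (A.2), $\pp(\|Z_i\|>r)\leq\eta$. By (f1), outside an event of the stated probability, at most $2\eta n$ indices have $\|Z_i\|>r$. Among the others, (f3) shows that at most $(1+2r/h)^d\leq\eta n$ have no neighbor within distance $h$. For each remaining $i$ and each $j$ with $w_{ij}>0$, (A.1) and $h\leq1$ give
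\[
|\langle g_i,g_j\rangle-\langle g_i,g_i\rangle|\leq\sup_t|g_j(t)-g_i(t)|\leq3C(r+1)^\beta h\leq\eta .
\]
All the inner products lie in $[0,1]$, so $|B_3-B_4|\leq2\eta+\eta+\eta$.

\item $|B_4-A(S)|\leq\eta$. The terms of $B_4$ are i.i.d.\ in $[0,1]$ with mean $A(S)$. Apply (f1) with $b=1$.
\end{enumerate}
Adding these proves the lemma for $d\geq1$.

For $S=\emptyset$, let $G(t)=\pp(Y\geq t)$. If $\sup|F_n-F|\leq\eta$, then $|\bar R_i/n-G(Y_i)|\leq\eta$ for all $i$, so $A_n(\emptyset)$ is within $2\eta$ of $n^{-1}\sum_iG(Y_i)^2$. This is an i.i.d.\ average with mean $A(\emptyset)$, so (f1) and (f2) give the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Write $M=\MB(Y)$ and $m=|M|$. For $S\subsetneq M$, let $i$ maximize $Q(S\cup\{i\})$ over $i\notin S$. Since $S$ is insufficient, (A.0) and (A.3) show that $i\in M$ and
\begin{equation}\label{gap}
Q(S\cup\{i\})\geq Q(S)+\delta,\qquad
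Q(S\cup\{i\})\geq Q(S\cup\{j\})+\delta/4\quad(j\notin M).
\end{equation}
Iterating from $S=\emptyset$ gives $m\delta\leq Q(M)\leq1$, so $m\leq1/\delta$.

At most $2^{m+1}p$ subsets of $[p]$ have no more than one element outside $M$, and each has size at most $m+1$. Apply Lemma~\ref{conc} to them with $\eta=\min\{1,\tau/40\}$. For $n\geq n_0$, all of them satisfy $|A_n(S)-A(S)|\leq\tau/5$, except on an event of probability at most
\begin{equation}\label{union}
20\cdot2^mp\,\exp(-2n\eta^2/16^{m+1}).
\end{equation}
Off this event, a difference of values of $A_n$ on these sets is within $2\tau/5\leq\delta/5$ of the corresponding difference of values of $Q$.

Suppose the current set is $S\subsetneq M$. The index $i$ in \eqref{gap} has estimated gain at least $4\delta/5>\tau$, and it beats every $j\notin M$ by at least $\delta/4-\delta/5>0$. So FOCI$(0)$ and FOCI$(\tau)$ both continue, and both add a member of $M$. After $m$ steps they reach $S=M$, which proves (a). Since $M$ is sufficient, $Q(M\cup\{j\})=Q(M)$ for all $j$. Every estimated gain is now at most $2\tau/5$, so FOCI$(\tau)$ stops, which proves (b).

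Finally take $L_3=2\eta^2/16^{1/\delta+1}$ and $L_1=\max\{20\cdot2^{1/\delta},e^{L_3n_0}\}$. The second term makes the claim trivial for $n<n_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{dag}}

\begin{proof}
Let $H$ consist of the edges that point into $Y$ or into a child of $Y$. It is connected with vertex set $M\cup\{Y\}$, where $M=\MB(Y)$, and it is a tree by the tree-neighborhood property. Every skeleton path between members of $M$ stays in $H$. Otherwise a segment outside $H$ would join two vertices of $H$, neither equal to $Y$, and would close a cycle through two members of $M$.

This has two consequences. First, distinct parents of $Y$ have disjoint sets of ancestors (themselves included), so they are independent. Second, if all $m+1$ boundaries are estimated correctly, the components in Stage II are $\pa(Y)$, when it is non-empty, and the sets $V_c=(\{c\}\cup\pa(c))\setminus\{Y\}$ for the children $c$ of $Y$.

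Fix an adjacent pair in each $V_c$ with $|V_c|\geq2$; there are at most $\lfloor m/2\rfloor$ such sets. By Theorem~\ref{main} and a union bound, outside an event of the stated probability all $m+1$ boundaries are correct, the test rejects for each fixed pair, and it rejects for no pair of parents. The candidates are then $\emptyset$, $\pa(Y)$, and those $V_c$ that are singletons.

The neighbors of $Y$ are pairwise non-adjacent, so in any equivalent DAG two parents of $Y$ form a v-structure. If $|\pa(Y)|\geq2$, this gives $\mathcal P(Y)=\{\pa(Y)\}$, which is the output. Otherwise all candidates are output, and $Y$ has at most one parent in each equivalent DAG. That parent is not a child $c$ with $|V_c|\geq2$, because then $Y\to c$ belongs to a v-structure. So every member of $\mathcal P(Y)$ is a candidate.
\end{proof}

\section{Violation of the Exponential Bound at Threshold Zero}\label{app:false}

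\begin{proof}[Proof of Proposition~\ref{false}]
For $0\leq\theta\leq1/4$ put $a=(1/2,\theta,0)$. Under $\pp_\theta$, let $X_1,X_2,X_3$ be independent and uniform on $[-1,1]$, and give $Y$ the conditional density
\[
f_\theta(y\mid x)=\tfrac12\big(1+y(x_1/2+\theta x_2)\big),\qquad y\in[-1,1].
\]
Applying the conditional quantile function to a uniform noise makes this a structural equation model. The law of $Y$ is uniform, and for $|t|\leq1$,
\[
\pp_\theta(Y\geq t\mid X_S)=\frac{1-t}2+\frac{1-t^2}4\sum_{i\in S}a_iX_i,
\qquad\text{so}\qquad Q(S)=\frac1{90}\sum_{i\in S}a_i^2 .
\]
Hence $S$ is sufficient exactly when it contains the support of $a$. The Markov boundary is $\{1\}$ for $\theta=0$ and $\{1,2\}$ for $\theta>0$. The largest $\delta$ in (A.0) is $\min_{a_i\neq0}a_i^2/90$, and the gap in (A.3) is at least this $\delta$. Assumption (A.1) holds with $C=1$ and $\beta=0$ (off the support, clip each coordinate to $[-1,1]$), and (A.2) holds because $X$ is bounded.

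Since $f_\theta\leq(1+2\theta)f_0$, every event $E_n$ determined by $n$ observations and independent randomization satisfies $\pp_0(E_n)\geq e^{-2\theta n}\,\pp_\theta(E_n)$. As $\theta$ can be arbitrarily small,
\begin{equation}\label{stein}
\liminf_n\pp_\theta(E_n)>0\ \text{ for all }\theta\in(0,1/4]
\quad\Longrightarrow\quad\pp_0(E_n)=e^{-o(n)}.
\end{equation}
Let $E_n$ be the event that the estimated boundary contains $2$, which is an error under $\pp_0$. The hypothesis of \eqref{stein} holds for the original FOCI by Theorem~\ref{main}(a). It also holds for any estimator that is consistent under every $\pp_\theta$. Both assertions follow.
\end{proof}

The same models refute \cite[Th.3.3]{ATB} for any test size $\alpha<1$. Let $E_n$ be the event that the original DAG-FOCI outputs $\{\{1,2\}\}$. For $\theta>0$ we have $\mathcal P(Y)=\{\{1,2\}\}$ and the boundary contains no dependent pair, so that theorem would give $\pp_\theta(E_n)\geq1-\alpha-o(1)$. For $\theta=0$ the boundary is a single node, both testing terms in its bound vanish, and it would make $\pp_0(E_n)$ exponentially small. This contradicts~\eqref{stein}.

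\end{document}
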